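# Agnostic System Identification in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic system identification asks for a model that describes an arbitrary system as well as the best member of a given class. Existing reductions assume an efficient learner for that class, and typically replace the $L_1$ error relevant to control by a surrogate loss. We remove both limitations for finite-state models whose hidden path can be guessed from a complete trajectory in polynomially many tries. These include probabilistic deterministic automata, regular decision processes and mixtures of them. Given a generative model of *any* system, our algorithm runs in polynomial time and attains total variation error $\mathrm{OPT}+\epsilon$ on whole trajectories, where $\mathrm{OPT}$ is the error of the best such model. No condition is placed on the size or form of the misspecification. The same method yields a polynomial-time control algorithm that needs no planner and pays for model error only under the policy it is compared with.

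## 1. Introduction

A controller built from a learned model inherits that model's errors, and the real system rarely belongs to the class being fitted. Ross and Bagnell (2012) showed that model-based reinforcement learning can tolerate this. They reduced the problem to no-regret online learning and optimal control, and bounded the controller's excess cost by the $L_1$ error of the learned models.

Their reduction leaves the identification problem itself to an online learner. This causes two difficulties. First, efficient no-regret learners are available mainly for convex problems, while discovering the state of a system is not convex. Second, $L_1$ error cannot be read off sampled transitions. One therefore minimizes log loss or classification loss, whose best value can be much larger.

Later work addressed the first difficulty in the realizable case. Liu and Moitra (2025) learn any hidden Markov model (HMM) in polynomial time from conditional samples. Their guarantee does not cover a system that is a constant distance from the class, such as one that departs from the best model on one trajectory in a hundred.

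This paper resolves both difficulties for a broad class of finite-state models. Let $P$ be the distribution of trajectories of an arbitrary system under an exploration policy. We compute, in polynomial time, a model $\hat P$ with
$$\mathrm{TV}(P,\hat P)\le \inf_{Q\in\mathcal Q}\mathrm{TV}(P,Q)+\epsilon .$$
The class $\mathcal Q$ consists of the HMMs with polynomially many states and polynomial *guesswork*, defined below. The factor on the best error is one, at every horizon and even when that error is $0.99$. We need no mixing, separation or conditioning assumption, and no bound on $Q/P$ or $P/Q$. To our knowledge, no earlier polynomial-time method gives such a guarantee, even for models whose state is a deterministic function of the history.

The key step represents a distribution by the region under its graph. For an HMM, we add up the regions belonging to its hidden paths. The resulting vector has low rank at every time step, and its squared Euclidean norm is at most twice the guesswork. Spectral methods can then be used to run online gradient ascent against the entire class.

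Section 2 gives notation and related work. Section 3 describes a spectral subroutine, and Section 4 builds the no-regret method and states its guarantees for identification and control. All proofs are in the supplementary material at the end.

## 2. Background and Notation

The system has finite action and observation sets $A$ and $O$, and horizon $H$. Let $\Sigma=A\times O$. A trajectory is a string $w\in\Sigma^H$ with $w_t=(a_t,o_t)$, and a history is a prefix of one. After history $x$ and action $a$, the system emits $o\sim T(\cdot\mid x,a)$. The kernel $T$ is arbitrary.

A policy $\pi$ maps histories to action distributions and induces a trajectory distribution $P^\pi$. The total cost $C(w)\in[0,1]$ is known, and $J(\pi)=\mathbb E_{P^\pi}[C]$. We are given an exploration policy $\nu$ and write $P=P^\nu$.

We assume a *generative model*: we can sample from $\nu(\cdot\mid x)$ and $T(\cdot\mid x,a)$ at any $x$ and $a$. With a single action, this is the conditional query model of Kakade et al. (2023). Running times count samples, evaluations of $C$ and real arithmetic operations, with eigendecomposition treated as a polynomial-time primitive.

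For $G:\Sigma^H\to[0,\infty)$, $G(x)$ denotes the sum of $G$ over the extensions of $x$. Inner products and vector norms are Euclidean. For distributions,
$$\mathrm{TV}(P,Q)=\tfrac12\|P-Q\|_1=1-\sum_w\min(P(w),Q(w)).$$

**Model Class:** An $S$-state model has a fixed initial state $z_0$ and stochastic kernels $M_1,\dots,M_H$. It generates a trajectory together with a hidden path $z\in[S]^H$:
$$Q(w,z)=\prod_{t=1}^H M_t(w_t,z_t\mid z_{t-1}),\qquad Q(w)=\sum_zQ(w,z).$$
For each $w$, list the paths $z^{(1)},z^{(2)},\dots$ in nonincreasing order of $Q(w,z)$. The *guesswork* (Massey, 1994) is
$$\sum_w\sum_i i\,Q(w,z^{(i)}),$$
the expected number of guesses needed to name the path after seeing the whole trajectory. Let $\mathcal Q(S,k)$ be the set of trajectory distributions of $S$-state models with guesswork at most $k$. The modeling error under a policy is
$$\epsilon_{\rm mdl}(\pi)=\inf_{Q\in\mathcal Q(S,k)}\mathrm{TV}(P^\pi,Q).$$

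Guesswork is at most $k$ whenever each trajectory is consistent with at most $k$ paths. This gives the following examples.

- If the state is an unknown deterministic function of the history, then $k=1$. This covers probabilistic deterministic automata, MDPs with an unknown state abstraction, and regular decision processes (Brafman and De Giacomo, 2019).
- The value is still $k=1$ if the state is determined only in hindsight, by observations arbitrarily far in the future.
- A mixture of $k$ such models lies in $\mathcal Q(kS,k)$. This covers mixtures of product distributions, mixtures of Markov chains and latent MDPs (Kwon et al., 2021), with no separation between components.

A model $Q$ describes the closed loop. Composing a controlled model with a randomized controller whose finite memory is updated deterministically multiplies the numbers of states. It does not increase the number of consistent paths.

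**Related Work:** The reduction of Ross and Bagnell (2012) was refined by Vemula et al. (2023), who also assume an online learner for the model class. Krishnamurthy et al. (2025) and Li (2026) prove exponential lower bounds for policy learning from exploratory resets when only a policy class is given.

Identification from queries goes back to Angluin (1987). Kakade et al. (2023) learn HMMs from conditional samples under a fidelity condition, which Liu and Moitra (2025) remove. These are the closest results to ours. They place no limit on guesswork, but assume realizability. Golowich et al. (2025) allow misspecification for a different class, with the error amplified polynomially in the horizon and rank. Rohatgi et al. (2025) show that computational constraints can force misspecification to be amplified when learning sequence models from passive data.

Passive data would not suffice for our theorem. Small probabilistic automata encode noisy parities (Kearns et al., 1994). Even with unlimited computation, a factor below two requires a number of samples growing with the domain size (Chan et al., 2014).

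We use several known ideas. The subroutine of Section 3 is the tensor-train SVD (Oseledets, 2011), in the agnostic form that Bakshi et al. (2024) developed for quantum matrix product states; see also Cedillo Vayson de Pradenne and Cotler (2026). We implement it with sampling estimators in the style of Tang (2019). Replacing a gradient by a learned surrogate follows Gopalan et al. (2008), who used the algorithm of Kushilevitz and Mansour (1993) for this purpose. Our inner loop is an energy argument as in Frieze and Kannan (1999), and our outer loop is online gradient ascent (Zinkevich, 2003). The region under a density is familiar from slice sampling (Neal, 2003), and rounded counters from approximate counting (Dyer, 2003). Our control argument is a multiplicative form of the performance difference lemma (Kakade and Langford, 2002).

## 3. A Simple Sweep Algorithm

Let $\mathcal X=\Sigma_1\times\dots\times\Sigma_n$ be a product of finite sets. For $f\in\mathbb R^{\mathcal X}$, let $f_{[t]}$ be the matrix whose rows are indexed by the first $t$ coordinates and whose columns are indexed by the rest. The *rank* of $f$ is $\max_t\operatorname{rank}f_{[t]}$.

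A *tensor train* is a vector given in the form $\psi(x)=E_1[x_1]\cdots E_n[x_n]$, for matrices $E_t[\sigma]$ of compatible polynomial sizes. We call $f$ *accessible with bound $b$* if we can evaluate it and $|f|\le b\sqrt\mu$ pointwise, for a distribution $\mu$ that we can sample and evaluate.

*Sweep* takes an accessible $f$, a rank $R$ and an accuracy $\tau$. Set $r=\lceil 3Rn^2/\tau^2\rceil$ and $\Psi_0=(1)$. For $t=1,\dots,n$:

1. Let $B_t=\Psi_{t-1}\otimes I_{\Sigma_t}$.
2. Compute a symmetric estimate of $\Gamma_t=B_t^\top f_{[t]}f_{[t]}^\top B_t$ with operator norm error at most $1/r$.
3. Let $E_t$ hold its top $r$ orthonormal eigenvectors, or all of them if there are fewer. When $t=n$, keep only the top one. Set $\Psi_t=B_tE_t$.

The output is $\psi=\Psi_n$. Only the small matrices $E_t$ are stored.

### 3.1 Analysis

Sweep finds a vector that correlates with $f$ nearly as well as any low-rank vector does.

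**Lemma 3.1.** *Let $\|f\|\le1$, with $f$ accessible with bound $b$. Sweep takes $\mathrm{poly}(n,\max_t|\Sigma_t|,R,b,1/\tau,\log(1/\delta))$ steps and accesses to $f$ and $\mu$. With probability at least $1-\delta$, it returns a unit tensor train $\psi$ such that every $q$ of rank at most $R$ satisfies*
$$|\langle f,q\rangle|\le\big(|\langle f,\psi\rangle|+\tau\big)\|q\|.$$

**Drawback of Sweep:** An HMM has low rank, so one could apply Sweep to $P/\|P\|$. However, the Euclidean norm of a distribution can be dominated by trajectories of negligible total probability. Applying Sweep to $\sqrt P$ avoids this, but controls Hellinger distance and loses a square root in total variation. The square root of a mixture also need not have low rank. The next section uses a different representation.

## 4. No-Regret Methods for Agnostic Identification

We first solve an online problem. Let $\tilde P$ be a distribution that we can sample and evaluate, and let $c\ge1$. In round $i$, the learner announces $G_i:\Sigma^H\to[0,\infty)$ of total mass at most one. It then receives query access to a gain function $F_i:\Sigma^H\to[0,1]$ and earns $\langle F_i,G_i\rangle$. It must compete with $\min(Q,c\tilde P)$ for every $Q\in\mathcal Q(S,k)$.

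Fix $\alpha\in(0,1/2]$. Define levels $u_j=(1+\alpha/H)^{-j}$ for integers $j\ge0$, and let $L$ be the least integer with $u_L\le\alpha(S|\Sigma|)^{-H}$. Then $L=O(H^2\alpha^{-1}\log(S|\Sigma|/\alpha))$. Put $\Delta_j=u_j-u_{j+1}$ for $j<L$ and $\Delta_L=u_L$, so that
$$\sum_{j=l}^L\Delta_j=u_l\qquad(0\le l\le L).\tag{1}$$

We work on $\mathcal X=\Sigma^H\times\{0,\dots,L\}$, with the level as the last coordinate. Let $e(w,j)=\sqrt{\Delta_j}$. A nonnegative vector $v$ on $\mathcal X$ represents
$$G_v(w)=\sum_je(w,j)\,v(w,j),$$
which has mass $\langle e,v\rangle$. For $p:\Sigma^H\to[0,\infty)$, let $G_v^p(w)$ be the same sum restricted to the levels with $u_j\le p(w)$.

> **Algorithm 1. No-regret learning against finite-state models.**
>
> **Input:** $\tilde P$, $S$, $k$, $c$ and $\epsilon\in(0,1]$.
>
> Set $\alpha=\epsilon/(8\sqrt c)$, $N=\lceil k/\alpha^2\rceil$, $D=2\alpha N$, $\tau=\alpha/(7D)$, $R=S(L+1)$ and $v_1=0$.
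>
> **For** $i=1,\dots,N$:
>
> 1. Announce $G_i=G_{v_i}$ and receive $F_i$.
> 2. Define $f_i(w,j)=c^{-1/2}F_i(w)\,e(w,j)\,\mathbf 1[u_j\le c\tilde P(w)]$, and set $g=0$.
> 3. Compute $\psi=\mathrm{Sweep}(f_i-g,R,\tau)$. Estimate $\langle f_i-g,d\rangle$ to within $\tau$ for each $d\in\{\psi,-\psi,-v_i/D\}$. If some estimate is at least $2\tau$, set $g\leftarrow g+\tau d$ for one such $d$ and repeat this step. Otherwise set $g_i=g$.
> 4. Set $v_{i+1}=(v_i+\alpha g_i-\lambda_ie)_+$. Choose $\lambda_i\ge\alpha^2$ so that $\langle e,v_{i+1}\rangle\le1$, and so that either $\lambda_i=\alpha^2$ or $\langle e,v_{i+1}\rangle\ge1-\alpha$.

The gradient $f_i$ can be evaluated only through queries. Step 3 replaces it by a stored vector that serves equally well in the regret analysis.

### 4.1 Analysis

The first lemma shows that every model in the class has a short, low-rank representative.

**Lemma 4.1.** *For every $Q\in\mathcal Q(S,k)$ there is a vector $q\ge0$ on $\mathcal X$ of rank at most $S(L+1)$, with $\|q\|^2\le2k$ and $\langle e,q\rangle\le1-\alpha$, such that for every $p\ge0$,*
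$$\sum_w\big(\min(Q(w),p(w))-G_q^p(w)\big)_+\le3\alpha.$$

Call a function $G\ge0$ *explicit* if two conditions hold. It can be evaluated in polynomial time without queries. Also, $G\le K\mu$ for a known polynomially bounded $K$ and a distribution $\mu$ whose prefix probabilities can be computed in polynomial time without queries.

**Theorem 4.1.** *Algorithm 1 can be implemented with $\mathrm{poly}(S,k,H,|\Sigma|,c,1/\epsilon,\log(1/\delta))$ steps and accesses to $\tilde P$ and the $F_i$. For any adaptively chosen gains, the following holds with probability at least $1-\delta$. Each $G_i$ is explicit and has mass at most one, and for all $Q\in\mathcal Q(S,k)$,*
$$\frac1N\sum_{i=1}^N\langle F_i,G_i\rangle\ \ge\ \frac1N\sum_{i=1}^N\langle F_i,\min(Q,c\tilde P)\rangle-\epsilon.$$

The generative model supplies a suitable $\tilde P$, by a device also used by Liu and Moitra (2025).

**Lemma 4.2.** *We can simulate exact sampling and evaluation of a random distribution $\tilde P$ that satisfies $\mathrm{TV}(P,\tilde P)\le\epsilon$ with probability at least $1-\delta$. Each access takes $\mathrm{poly}(H,|\Sigma|,1/\epsilon,\log(1/\delta))$ time.*

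For identification, we reward the learner on the trajectories it underestimates, taking $F_i=\mathbf 1[G_i<\tilde P]$. This gives the main theorem.

**Theorem 4.2 (Identification).** *There is an algorithm running in time $\mathrm{poly}(S,k,H,|\Sigma|,1/\epsilon,\log(1/\delta))$ that, for every system and every exploration policy, returns with probability at least $1-\delta$ a distribution $\hat P$ satisfying*
$$\mathrm{TV}(P,\hat P)\le\epsilon_{\rm mdl}(\nu)+\epsilon.$$
*Without further access to the system, $\hat P$ can be sampled in expected polynomial time and evaluated up to its normalizing constant in polynomial time.*

The learned model supports control for any cost function. Suppose the action probabilities of $\nu$ are known, and let
$$\omega_\pi(w)=\frac{\prod_t\pi(a_t\mid w_{<t})}{\prod_t\nu(a_t\mid w_{<t})},$$
with $0/0=0$. Let $\Pi_c$ be the set of policies with $\omega_\pi\le c$ everywhere, and put $\hat J(\pi)=\mathbb E_{\hat P}[\omega_\pi C]$.

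**Corollary 4.1.** *On the success event of Theorem 4.2, if $\hat\pi$ minimizes $\hat J$ over $\Pi_c$ to within $\epsilon_{\rm oc}$, then every $\pi'\in\Pi_c$ satisfies*
$$J(\hat\pi)\le J(\pi')+\epsilon_{\rm oc}+2c\,(\epsilon_{\rm mdl}(\nu)+\epsilon).$$

This bound still needs a planner, and coverage multiplies the modeling error. Both can be avoided by giving Algorithm 1 gains measured from rollouts.

**Theorem 4.3 (Control).** *Given $c\ge1$, there is an algorithm running in time $\mathrm{poly}(S,k,H,|\Sigma|,c,1/\epsilon,\log(1/\delta))$ with the following guarantee for every system. With probability at least $1-\delta$, it returns a policy $\hat\pi$ such that every $\pi'$ with $P^{\pi'}\le cP$ satisfies*
$$J(\hat\pi)\le J(\pi')+\sqrt{6\,\epsilon_{\rm mdl}(\pi')}+\epsilon.$$
*The policy runs in polynomial time without access to the generative model.*

The coefficient on the modeling error depends on neither $H$ nor $c$. Only the closed loop of $\pi'$ has to resemble a finite-state model. The exploration policy, and the system's response to other policies, may be arbitrarily complex.

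## 5. Discussion

Theorem 4.2 has one main restriction. A general $S$-state HMM can have guesswork exponential in $H$, and then our running time is exponential. We do not settle whether error $\mathrm{OPT}+\epsilon$ is achievable in polynomial time against all HMMs. The restriction concerns only the models used for comparison, never the real system.

The learner is improper. Its output is assembled from tensor trains and thresholds, and need not be a small HMM. We have not optimized the polynomial bounds and report no experiments.

The control results use coverage of trajectories. This is a stronger requirement than the state-action coverage of Ross and Bagnell (2012), although it applies to systems with no observable Markov state. The identification theorem needs no coverage assumption.

## 6. Conclusion

For finite-state models of polynomial guesswork, agnostic system identification is possible in polynomial time, directly in total variation and with approximation factor one. The result follows from an efficient no-regret learner for this nonconvex class. The same learner produces controllers that compete with every covered policy whose closed-loop behavior is close to the class.

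## Supplementary Material

We use three elementary facts.

**(A) Combining bounds.** Suppose $|f|\le\sum_lb_l\sqrt{\mu_l}$. By concavity, $|f|\le b\sqrt\mu$, where $b=\sum_lb_l$ and $\mu=\sum_lb_l\mu_l/b$.

**(B) Estimating inner products.** If a random variable has second moment at most $b^2$, a median of means estimates its mean to within $\tau$ from $O((1+b^2/\tau^2)\log(2/\delta))$ samples, with failure probability at most $\delta$. Let $f$ be accessible with bound $b$, and let $d$ be evaluable with $\|d\|\le1$. For $X\sim\mu$, the variable $f(X)d(X)/\mu(X)$ has mean $\langle f,d\rangle$ and second moment at most $b^2$.

**(C) Sampling tensor trains.** For a unit tensor train $\psi$, define
$$W_n=1,\qquad W_{t-1}=\sum_\sigma E_t[\sigma]W_tE_t[\sigma]^\top.$$
Under the distribution $\psi^2$, a prefix $x$ of length $t$ has probability $hW_th^\top$, where $h=E_1[x_1]\cdots E_t[x_t]$. Thus we can evaluate and sample $\psi^2$, also conditionally on a prefix of positive probability.

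### A. Proof of Lemma 3.1

By induction, $B_t$ and $\Psi_t$ have orthonormal columns. Each column is a tensor train. For $\Psi_t$, its matrices are the row blocks of $E_1,\dots,E_t$, with one column of $E_t$ selected. For $B_t$, the last factor is a coordinate selector.

*Estimation.* For columns $a,a'$ of $B_t$, the corresponding entry of $\Gamma_t$ is
$$\sum_{x,x',y}a(x)f(x,y)\,a'(x')f(x',y).$$
Draw $(x,y)\sim\mu$ and, independently, $x'\sim(a')^2$, using (C). The variable
$$X=\frac{a(x)f(x,y)f(x',y)}{\mu(x,y)\,a'(x')}$$
is unbiased for this entry. Since $f^2\le b^2\mu$,
$$\mathbb E X^2\le b^2\sum_xa(x)^2\sum_{x',y}f(x',y)^2\le b^2.$$
The dimension of $\Gamma_t$ is at most $r|\Sigma_t|$. Estimating each entry on or above the diagonal to within $1/(r^2|\Sigma_t|)$ therefore gives the required symmetric estimate. By (B) and a union bound, all estimates succeed within the stated resources. Assume that they do.

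*Correlation.* Let $\Pi_t$ be the orthogonal projection onto $\operatorname{col}(\Psi_t)\otimes\mathbb R^{\Sigma_{t+1}\times\dots\times\Sigma_n}$, so $\Pi_0$ is the identity. For $1\le t<n$,
$$\big((\Pi_{t-1}-\Pi_t)f\big)_{[t]}=B_t(I-E_tE_t^\top)B_t^\top f_{[t]}.$$
If no eigenvector was discarded, this matrix is zero. Otherwise, by Weyl's inequality, its squared operator norm is at most $\lambda_{r+1}(\Gamma_t)+2/r$. This is at most $3/r$, because $\Gamma_t$ is positive semidefinite with trace at most $\|f\|^2\le1$.

The nuclear norm of $q_{[t]}$ is at most $\sqrt R\|q\|$, so
$$|\langle(\Pi_{t-1}-\Pi_t)f,q\rangle|\le\sqrt{3R/r}\,\|q\|.$$

The last matrix $\Gamma_n$ has rank at most one and top eigenvalue $\|\Pi_{n-1}f\|^2$. Hence $\langle f,\psi\rangle^2\ge\|\Pi_{n-1}f\|^2-2/r$. Telescoping gives
$$|\langle f,q\rangle|\le\Big(|\langle f,\psi\rangle|+\sqrt{2/r}+(n-1)\sqrt{3R/r}\Big)\|q\|.$$
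The choice of $r$ completes the proof. ∎

### B. Proof of Lemma 4.1

Give each path the integer level
$$\ell(w,z)=\sum_{t=1}^H\Big\lceil\log_{1+\alpha/H}\frac1{M_t(w_t,z_t\mid z_{t-1})}\Big\rceil .$$
Paths of probability zero have level $\infty$, and we set $u_\infty=0$. Rounding loses a factor of at most $(1+\alpha/H)^H\le1/(1-\alpha)$, so
$$(1-\alpha)Q(w,z)\le u_{\ell(w,z)}\le Q(w,z).\tag{2}$$
Define
$$q(w,j)=(1-\alpha)\sqrt{\Delta_j}\ \#\{z:\ell(w,z)\le j\}.$$

*Rank.* Fix $t\le H$. Group the paths by the state $z_t$ and the sum $l\in\{0,\dots,L\}$ of the first $t$ terms of $\ell$. Within a group, the count is a product of two factors. The first counts initial segments that end at $z_t$ with sum $l$, and depends only on $w_{\le t}$. The second counts continuations with sum at most $j-l$, and depends only on $(w_{>t},j)$. Thus $\operatorname{rank}q_{[t]}\le S(L+1)$.

*Mass.* By (1) and (2), $\langle e,q\rangle\le(1-\alpha)\sum_{w,z}u_{\ell(w,z)}\le1-\alpha$.

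*Norm.* Expanding the squared count and using (1) and (2),
$$\|q\|^2\le\sum_w\sum_{z,z'}\min\big(Q(w,z),Q(w,z')\big)=\sum_w\sum_i(2i-1)\,Q(w,z^{(i)})\le2k.$$

*Truncation.* Fix $w$. Let $l$ be the least nonnegative integer with $u_l\le p(w)$, or $\infty$ if $p(w)=0$. Then $u_l\ge(1-\alpha)\min(1,p(w))$.

Put $l_z=\max(l,\ell(w,z))$. By (1), path $z$ contributes $(1-\alpha)u_{l_z}$ to $G^p_q(w)$ if $l_z\le L$, and zero otherwise. In both cases it contributes at least
$$(1-\alpha)u_{l_z}-u_L\ \ge\ (1-\alpha)^2\min(Q(w,z),p(w))-u_L.$$
There are $S^H$ paths, and $\sum_z\min(Q(w,z),p(w))\ge\min(Q(w),p(w))$. Therefore
$$\min(Q(w),p(w))-G_q^p(w)\le2\alpha Q(w)+\alpha|\Sigma|^{-H}.$$
The right side is nonnegative and sums to $3\alpha$. ∎

### C. Proof of Theorem 4.1

We analyze a run in which every estimate and every call to Sweep succeeds. We show below that such a run makes polynomially many of them. Using fresh randomness and a suitably small failure probability for each, a union bound gives overall success probability $1-\delta$. A run that exceeds these counts is aborted.

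*Step 3.* By (1), $\sum_jf_i(w,j)^2\le\tilde P(w)$. Thus $\|f_i\|\le1$. Also, $f_i$ is accessible with bound $\sqrt{L+1}$, using $\tilde P$ and a uniform level.

Assume inductively that $\|v_i\|\le2\alpha(i-1)$. Then every candidate direction has norm at most one. An accepted direction satisfies $\langle f_i-g,d\rangle\ge\tau$, so
$$\|f_i-g-\tau d\|^2\le\|f_i-g\|^2-\tau^2.$$
Hence the residual always has norm at most one, there are at most $\tau^{-2}$ updates, and $\|g_i\|\le2$. Thresholding cannot increase the norm, so $\|v_{i+1}\|\le\|v_i\|+2\alpha$. This continues the induction.

On exit, $\langle f_i-g_i,d\rangle\le3\tau$ for all three directions. Let $q$ represent any $Q\in\mathcal Q(S,k)$ as in Lemma 4.1. Since $\|q\|\le\sqrt{2k}\le D$, Lemma 3.1 gives
$$\langle f_i-g_i,\,q-v_i\rangle\le4\tau D+3\tau D=\alpha.\tag{3}$$

*Representation.* Write $g_i=\phi_i-a_iv_i$. Here $0\le a_i\le1/\tau$, and $\phi_i$ is a sum of at most $\tau^{-2}$ terms $\pm\tau\psi$. The recursion
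$$v_{i+1}=\big((1-\alpha a_i)v_i+\alpha\phi_i-\lambda_ie\big)_+$$
evaluates $v_{i+1}$ at a point from one evaluation of $v_i$ at that same point. Every iterate can therefore be evaluated in polynomial time without queries.

Let $y_i=v_i+\alpha g_i$. Since $a_i\ge0$ and $v_i\ge0$,
$$v_{i+1}\le(y_i)_+\le v_i+\alpha|\phi_i|.$$
Iterating this inequality and applying (A) gives
$$v_{i+1}\le(y_i)_+\le b\sqrt{\mu_{i+1}},\qquad b=N\alpha/\tau.\tag{4}$$
Here $\mu_{i+1}$ is the average of $\psi^2$ over the tensor trains accepted so far, or the uniform distribution if there are none. Thus each residual passed to Sweep is accessible with bound $\sqrt{L+1}+(1+b)/\tau$. By Lemma 3.1 and (B), step 3 takes polynomial time.

*Step 4.* Let $m(\lambda)=\langle e,(y_i-\lambda e)_+\rangle$. For $\lambda\ge\alpha^2$, we have pointwise
$$e\,(y_i-\lambda e)_+\le\frac{(y_i)_+^2}{4\lambda}\le K\mu_{i+1},\qquad K=\frac{b^2}{4\alpha^2}.\tag{5}$$
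So $m(\lambda)$ is the mean of a computable $[0,K]$-valued variable under $\mu_{i+1}$, and $m(\lambda)\le b^2/(4\lambda)$. The function $m$ is continuous, piecewise linear and nonincreasing. By (4), its slope on $[\alpha^2,\infty)$ has magnitude at most
$$\sum_{w,j}e(w,j)^2\,\mathbf 1[y_i(w,j)>\alpha^2e(w,j)]\le b^2/\alpha^4.$$

Scan $\lambda$ upward from $\alpha^2$ in increments of $\alpha^5/(4b^2)$, estimating $m(\lambda)$ to within $\alpha/4$. Stop at the first estimate that is at most $1-\alpha/4$. This happens no later than the first point with $\lambda\ge b^2$, so the scan has polynomial length.

At the stopping point, $m(\lambda)\le1$. If it is not the first point, the preceding value of $m$ exceeded $1-\alpha/2$, so $m(\lambda)\ge1-3\alpha/4$. This implements step 4. Summing (5) over levels and using (C) shows that $G_{i+1}$ is explicit. So is $G_1=0$.

*Regret.* Since $q\ge0$, each coordinate satisfies $(y_i-\lambda_ie-v_{i+1})(q-v_{i+1})\le0$. Expanding $\|y_i-q\|^2$ around $v_{i+1}$ gives
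$$\|v_{i+1}-q\|^2\le\|y_i-q\|^2+2\lambda_i\langle e,q-v_{i+1}\rangle.$$
If $\lambda_i=\alpha^2$, the last term is at most $2\alpha^2$. Otherwise it is nonpositive, because $\langle e,v_{i+1}\rangle\ge1-\alpha\ge\langle e,q\rangle$. Using $\|g_i\|\le2$,
$$\|v_{i+1}-q\|^2\le\|v_i-q\|^2-2\alpha\langle g_i,q-v_i\rangle+6\alpha^2.$$
Sum over $i$, use $\|v_1-q\|^2\le2k$, and add (3):
$$\frac1N\sum_i\langle f_i,q-v_i\rangle\le\frac k{\alpha N}+3\alpha+\alpha\le5\alpha.$$

Finally, nonnegativity gives $\sqrt c\,\langle f_i,v_i\rangle\le\langle F_i,G_i\rangle$, and Lemma 4.1 gives
$$\sqrt c\,\langle f_i,q\rangle=\langle F_i,G_q^{c\tilde P}\rangle\ge\langle F_i,\min(Q,c\tilde P)\rangle-3\alpha.$$
The average regret is at most $5\alpha\sqrt c+3\alpha\le\epsilon$. No success event depended on $Q$, so the bound holds for all $Q$ at once. ∎

### D. Proof of Lemma 4.2

For each history $x$, let $\tilde P(\cdot\mid x)$ be the empirical distribution of $n_0$ independent draws of the next action and observation. Take
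$$n_0=O\big((H/\epsilon)^2(|\Sigma|+H\log(2|\Sigma|)+\log(1/\delta))\big).$$
Apply Hoeffding's inequality with a union bound over histories and subsets of $\Sigma$. With probability at least $1-\delta$, every empirical conditional is within $\epsilon/H$ of the true one in total variation. Coupling the two processes step by step gives $\mathrm{TV}(P,\tilde P)\le\epsilon$.

We draw and store each conditional when it is first needed. This has the same law as drawing the whole table in advance. Sampling or evaluating a trajectory touches only $H$ conditionals. ∎

### E. Proofs of Theorem 4.2 and Corollary 4.1

We may assume $\epsilon\le1$. Let $\xi=\epsilon/4$, and obtain $\tilde P$ from Lemma 4.2 with accuracy $\xi$. Run Algorithm 1 with $c=1$, accuracy $\xi$ and gains $F_i=\mathbf 1[G_i<\tilde P]$. Allow failure probability $\delta/2$ for each stage.

For any $Q\in\mathcal Q(S,k)$,
$$\sum_w\min(\tilde P,G_i)=\langle F_i,G_i\rangle+\langle1-F_i,\tilde P\rangle,$$
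$$\sum_w\min(\tilde P,Q)\le\langle F_i,\min(Q,\tilde P)\rangle+\langle1-F_i,\tilde P\rangle.$$
Let $\bar G=\frac1N\sum_iG_i$. Theorem 4.1 and concavity of the minimum give
$$\sum_w\min(\tilde P,\bar G)\ge\sum_w\min(\tilde P,Q)-\xi.$$

Let $U$ be uniform on $\Sigma^H$, and let $\hat P$ be proportional to $\bar G+\xi U$. The normalizing constant lies in $[\xi,1+\xi]$, so $\hat P\ge\bar G/(1+\xi)$. Replacing $\bar G$ by $\hat P$ in the last display therefore loses at most $\xi$. Hence
$$\mathrm{TV}(\tilde P,\hat P)\le\mathrm{TV}(\tilde P,Q)+2\xi.$$
Replacing $\tilde P$ by $P$ on both sides costs another $2\xi$, which proves the error bound.

By explicitness, $\bar G$ can be evaluated without queries, and $\bar G\le K\bar\mu$ for a distribution $\bar\mu$ that we can sample and evaluate. Rejection sampling from the proposal proportional to $K\bar\mu+\xi U$ produces $\hat P$, with acceptance probability at least $\xi/(K+\xi)$. This proves Theorem 4.2.

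For $\pi\in\Pi_c$, we have $J(\pi)=\mathbb E_P[\omega_\pi C]$ and $0\le\omega_\pi C\le c$. Thus $|J(\pi)-\hat J(\pi)|\le c\,\mathrm{TV}(P,\hat P)$. Applying this to $\hat\pi$ and $\pi'$ proves Corollary 4.1. ∎

### F. Proof of Theorem 4.3

Fix $\theta,\xi\in(0,1]$. Obtain $\tilde P$ with $\mathrm{TV}(P,\tilde P)\le\xi/c$, and run Algorithm 1 with parameter $c$ and accuracy $\xi$. In each round, we construct a policy from $G_i$ and a gain function from that policy.

*The policy.* Write $G_i\le K\mu_i$ as in the definition of explicitness. At history $x$, the policy $\pi_i$ makes up to $n_1=\lceil HK/\xi\rceil$ attempts. Each attempt draws a completion $w\sim\mu_i(\cdot\mid x)$ and accepts it with probability $G_i(w)/(K\mu_i(w))$. The policy plays the next action of the first accepted completion. If all attempts fail, or $\mu_i(x)=0$, it plays a fixed action.

Given acceptance, the action follows the conditional action distribution of $G_i$ at $x$. One attempt succeeds with probability $p_x=G_i(x)/(K\mu_i(x))$. Summing over histories of any fixed length with $\mu_i(x)>0$,
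$$\sum_xG_i(x)(1-p_x)^{n_1}=K\sum_x\mu_i(x)\,p_x(1-p_x)^{n_1}\le K/n_1\le\xi/H.\tag{6}$$

*The gain.* For complete trajectories, put $V(w)=1+\theta(1-C(w))$. Let $V(x)$ be its expectation when $\pi_i$ runs in the real system from $x$. Let $V(x,a)$ be the same expectation when the first action is $a$. All these values lie in $[1,2]$. Define
$$Y(w)=\prod_{t=1}^H\frac{V(w_{<t},a_t)}{V(w_{<t})},\qquad Z(w)=\prod_{t=1}^H\frac{V(w_{\le t})}{V(w_{<t},a_t)},\qquad F_i^*=\frac{\min(Y,3)}3.$$
The first two properties below follow from iterated expectation, and the third from telescoping.

- $Y$ has mean one under any process whose actions follow $\pi_i$, whatever its observation kernel.
- $Z$ has mean one under any process whose observations follow $T$, whatever its policy.
- $Y(w)Z(w)=V(w)/V(\emptyset)$.

We estimate each value of $V$ by rollouts when it is first needed, and store it. As in Lemma 4.2, polynomially many rollouts per value make all entries of this table accurate to a factor $\exp(\pm\xi/(2H))$, with the required probability. Substituting the estimates into $F_i^*$ gives an evaluable function $F_i$ with values in $[0,1]$ and $|F_i-F_i^*|\le\xi$ everywhere. We pass $F_i$ to Algorithm 1.

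*The learner's gain.* We claim that
$$\langle F_i^*,G_i\rangle\le\tfrac13+\xi.\tag{7}$$
This is immediate if $G_i=0$. Otherwise let $m\le1$ be its mass. Consider the process that draws actions from $\pi_i$ and observations from the conditionals of $G_i/m$, chosen arbitrarily where undefined. Under this process, $\mathbb EF_i^*\le\mathbb EY/3=1/3$. By (6) and a stepwise coupling, its law is within $\xi/m$ of $G_i/m$ in total variation. Multiplying by $m$ proves (7).

*The comparator's gain.* Let $s=YZ\in[1/2,2]$. Both $Y$ and $3$ are at least $2\sqrt s-Z$, the former by the inequality of arithmetic and geometric means. Also, $2\sqrt s\ge2+\ln s$. Since $Z$ has mean one under $P^{\pi'}$,
$$3\langle F_i^*,P^{\pi'}\rangle\ge1+\mathbb E_{P^{\pi'}}[\ln s].$$
We have $\ln V(w)\ge\theta(1-C(w))-\theta^2/2$ and $\ln V(\emptyset)\le\theta(1-J(\pi_i))$. Therefore
$$3\langle F_i^*,P^{\pi'}\rangle\ge1+\theta\big(J(\pi_i)-J(\pi')\big)-\theta^2/2.\tag{8}$$

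*Combining the bounds.* If $P^{\pi'}\le cP$, then every $Q\in\mathcal Q(S,k)$ satisfies
$$\sum_w\big(P^{\pi'}-\min(Q,c\tilde P)\big)_+\le\mathrm{TV}(P^{\pi'},Q)+\xi.$$
Use this inequality, Theorem 4.1, the bound $|F_i-F_i^*|\le\xi$ twice, and (7). Taking the infimum over $Q$ gives
$$\frac1N\sum_i\langle F_i^*,P^{\pi'}\rangle\le\frac13+\epsilon_{\rm mdl}(\pi')+5\xi.$$
By (8),
$$\frac1N\sum_iJ(\pi_i)-J(\pi')\le\frac\theta2+\frac{3\epsilon_{\rm mdl}(\pi')+15\xi}\theta.\tag{9}$$

*Choosing $\theta$.* Let $\zeta=1/\lceil2/\epsilon\rceil$ and $\xi=\zeta^2/15$. Run the procedure for every $\theta\in\{\zeta,2\zeta,\dots,1\}$. Estimate the cost of each resulting policy to within $\zeta/4$, and return the one with the lowest estimate. Divide the failure probability $\delta$ among these polynomially many stages.

Put $\gamma=\sqrt{6\epsilon_{\rm mdl}(\pi')}$. If $\gamma\ge1$, the claim is trivial. Otherwise some grid point satisfies $\max(\gamma,\zeta)\le\theta\le\gamma+\zeta$. For that point, the right side of (9) is at most $\gamma+3\zeta/2$. Selecting by estimated cost loses at most $\zeta/2$, so
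$$J(\hat\pi)\le J(\pi')+\gamma+2\zeta\le J(\pi')+\sqrt{6\epsilon_{\rm mdl}(\pi')}+\epsilon.$$
The success events do not depend on $\pi'$, so this holds for all covered policies at once. ∎
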